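# Deep Inventory Management without a Forecast of Lost Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backtesting makes learning an inventory policy as easy as supervised learning, provided that demand is observed or an accurate forecast of lost demand is supplied. This work gives conditions under which a retailer who learns while operating needs neither. The retailer carries out a weighted average of the decisions of all policies in a class $\Theta$ and divides the realized sales among them. This division defines a corrected demand path on which every policy is backtested. For convex systems with divisible goods, the real profit over $N$ rounds is at least the best corrected backtest minus $O(\sqrt{N\log|\Theta|})$, on every sample path. The same bound holds in expectation against the optimal policy under two conditions: the censored quantities are conditionally independent given an arbitrary observed signal process, and $\Theta$ contains a policy that is optimal from every state and history. No demand model, coverage condition or forced exploration is used. The model allows lost sales, crossing lead times, vendor fill limits, shared capacity and, since stock may be withheld or discarded, arbitrary exogenous prices. The rate is optimal, including its dependence on the lead time. Without either one of the two conditions, learning can require exponentially many products.

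**Keywords:** reinforcement learning, inventory control, censored demand, backtesting

## 1 Introduction

In a general decision process with horizon $T$, finding a good policy in a class $\Theta$ can take on the order of $\min(|\Theta|,2^T)$ episodes [2]. Madeka et al. [1] observed that inventory control is different. Demand, prices and lead times do not react to orders, so one recorded history evaluates every policy. With $N$ independent products, all backtests are accurate to within about

$$T(R^{\max}-R^{\min})\sqrt{\frac{\log|\Theta|}{2N}}, \tag{1}$$

where $R^{\max}-R^{\min}$ is the range of the weekly reward.

However, a retailer records sales rather than demand. For that case, [1] assumes a forecast of the missing data with total variation error $\epsilon_{sup}$, and the bound grows by $T(R^{\max}-R^{\min})\epsilon_{sup}$. The logs contain no labels with which to train or check this forecast. When supply or space is limited, the retailer cannot obtain such labels by overstocking either. Indeed, we show that censoring can bring back the exponential sample complexity of general reinforcement learning.

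We recover the rate (1) by a different use of the data. Treat each policy as a small retailer owning a share of one pooled business. The pool orders and offers the weighted average of what its members want. Its sales can always be divided so that each member gets at least what it would have sold alone, and this can be done without knowing demand. The resulting backtests are biased, sometimes heavily. But the pool actually earns their weighted average, and the bias cannot hurt an optimal policy.

**Our contributions.**

1. We give a correction for censored demand and supply that involves no estimation. In any convex system, the pooled retailer nearly earns the best corrected backtest on every sample path (Theorem 1).
2. Suppose that censored quantities are conditionally independent given the observed signals, and that $\Theta$ contains a policy that is optimal from every state and history. Then the regret per product against the optimal policy is at most (1) (Theorem 2). The theorem also covers a single history of products coupled by capacity constraints.
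3. For arbitrarily dependent demand and supermartingale discounted prices, we obtain (1) against any class of policies that read the retailer's logs (Theorem 3).
4. We show that the rate is optimal and that neither condition in item 2 can be dropped (Theorems 4 and 5).
5. Under conditional independence and supermartingale prices, a version of DirectBackprop run on its own censored logs approaches the optimal profit, provided the optimal orders are linear in given features of the history (Theorem 6).

Our guarantees concern a retailer who deploys policies as it learns. They do not concern a fixed log, from which the optimal order need not be identifiable [7].

**Organization.** Section 3 sets up the decision process. Section 4 describes the correction and Section 5 the algorithm. Section 6 contains the learnability results, and Section 7 treats computation.

## 2 Related Work

Learning by replaying exogenous inputs is analyzed in [1, 3, 4, 5]. These works observe the inputs or, in [1], assume an accurate forecast of them. Wan et al. [6] allow unobserved inputs. Their main results take the inputs to be i.i.d. on a finite set, and the regret grows with an effective dimension of that set.

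For censored demand, Huh and Rusmevichientong [8] used the fact that sales reveal a gradient, and Lugosi et al. [9] treated the adversarial newsvendor. With lead times and i.i.d. demand, square-root regret is known against base-stock policies [10, 11] and against constant orders, which are nearly optimal for long lead times [12]. Han et al. [13] obtain near-optimal regret against the optimal policy for independent nonstationary demand and zero lead time; see also [14]. Their method is the closest to ours in spirit, since it biases an estimated demand distribution optimistically. We estimate no distribution. We know of no earlier guarantee for censored multi-period systems in which the only complexity term is $\log|\Theta|$ for an unrestricted class containing an optimal policy.

Several of our ingredients are classical:

- Exponential weights and its analysis are in [15]. Executing the weighted average of the experts' decisions goes back at least to Cover [16], and is used for the newsvendor in [17, 18].
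- That pooling can benefit every participant is the theme of [19, 20]. Our division of sales is the constrained equal awards rule [21].
- That one should request the ideal quantity when facing an independent random capacity is due to Ciarallo et al. [22].
- Slowly changing weights are used for stateful problems in [23], and Theorem 4 uses the blocking idea of [24].
- Theorem 6 uses online gradient ascent [25] with a treatment of constraints like that in [26].

What is new is the use of the pool's division of sales as the data on which its members are run and scored.

## 3 Problem Formulation

### 3.1 Mathematical Notation

Write $a\wedge b=\min(a,b)$, and let $\mathrm{KL}$ denote relative entropy. All spaces are standard Borel, all maps are measurable, and the number of steps is finite. Finite policy classes have at least two elements.

### 3.2 Construction of the Interactive Decision Process

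A *step* is one transaction in which the retailer asks for a quantity and may receive less. Steps occur one after another and are grouped into $N$ consecutive *rounds*.

**External processes:** Step $t$ has a signal $z_t$ and a cap $\xi_t\in[0,M]$. Neither depends on the retailer's actions. Signals are observed, and carry prices, costs, delivery reports, page views and any other covariates. Write $H_t=(z_1,\dots,z_t)$.

**Control processes:** The state is $x_t\in\mathcal X_t$, with $x_1$ given. After seeing $z_t$, the retailer requests $u_t\in[0,U_t(x_t)]$ and is granted

$$y_t=u_t\wedge\xi_t .$$

It observes $y_t$ but not $\xi_t$. The next state is $F_t(x_t,y_t)$. Between rounds the retailer may write off stock, replacing the state by any coordinatewise smaller element of $\mathcal X_{t+1}$.

A policy $\theta$ maps the signals $H_t$, the past caps and the current state to a feasible request. As in [1], it may use the whole external history.

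**Reward function:** Step $t$ pays a bounded reward $r_t(x_t,y_t)$. The maps $U_t,F_t,r_t$ are known and may depend on $H_t$. For every starting state and every feasible sequence of grants, the total reward of a round lies in a fixed interval of length $\rho$. We write $R_i$ for the retailer's real reward in round $i$.

**Assumption 1 (Convex system).** Each $\mathcal X_t\subset\mathbb R^d_+$ is compact and convex and contains $0$. The map $U_t:\mathcal X_t\to[0,M]$ is continuous and concave. On $\{(x,y):x\in\mathcal X_t,\ 0\le y\le U_t(x)\}$, the reward $r_t$ is continuous and concave, and $F_t$ is affine with values in $\mathcal X_{t+1}$.

### 3.3 The Inventory System

The state lists on-hand stock, in-flight orders by order date, and what remains of the week's shared capital, unit and volume budgets. Each week, each product goes through four steps.

| Step | Request limited by $M$ and by | Cap | Reward |
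|---|---|---|---|
| Order | capital and unit budgets | vendor's supply | $-cy$ |
| Receive | no request; a signal names the order dates delivered | $M$ | $0$ |
| Offer | on-hand stock | demand | $py$ |
| Keep, discarding the rest | on-hand stock and volume budget | $M$ | $-hy$ |

Budgets and initial stock are loaded by steps with $U_t=0$. Truncating supply and demand at $M$ changes no grant. The coefficients $p,c,h\in[0,1]$ are signals and include any discounting. Lead times are at most $L$, and orders may cross. Each $U_t$ is a minimum of affine functions, so Assumption 1 holds with boxes as state spaces.

We form rounds in two ways.

- **Product rounds.** A round is the $T$-week life of one product, and $\mathcal X_t=\{0\}$ between rounds. Here $\rho=T(R^{\max}-R^{\min})$.
- **Weekly rounds.** A round is one week for a set $\mathcal A$ of coupled products, and stock carries over. Here $\rho=3|\mathcal A|M$.

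The **basic system** corresponds to the main model of [1], without returns. It has product rounds, no budgets and no holding cost. Orders lie in $[0,\bar a]$ and are always filled, and $M$ is at least the initial stock plus $T\bar a$. Write $D_s,P_s,C_s,v_s$ for the demand, discounted price, discounted cost and lead time in week $s$, with $P_{T+1}=0$. For this system only, we will use the condition

$$\mathbb E[P_{s+1}\mid\text{all signals and demands through week }s]\le P_s . \tag{2}$$

### 3.4 Objective Function

**Assumption 2 (Conditionally independent caps).** Given $H_t$ and $\xi_1,\dots,\xi_{t-1}$, the cap $\xi_t$ and the next signal $z_{t+1}$ are independent, with laws that depend only on $H_t$.

These laws are unknown and otherwise arbitrary. Through the signals, demand may have trends, long memory and shocks common to many products. The assumption excludes only that a cap carries information about the future beyond what the signals carry.

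Under Assumption 2, set $V=0$ after the last step and define

$$Q_t(x,y)=r_t(x,y)+\mathbb E\big[V_{t+1}(F_t(x,y))\mid H_t\big],$$

$$W_t(x,\xi)=\max_{0\le y\le U_t(x)\wedge\xi}Q_t(x,y),\qquad V_t(x)=\mathbb E\big[W_t(x,\xi_t)\mid H_t\big].$$

We suppress the dependence on $H_t$. For fixed $\xi$, the constraint defining $W_t$ is convex in $(x,y)$, and its upper limit is continuous in $x$. Backward induction therefore shows that $Q_t$ and $V_t$ are continuous and concave. It also shows that $V_t$ bounds the expected remaining reward of every policy, even one that sees all past caps. Our benchmark is $J^*=\mathbb E V_1(x_1)$, and

$$\mathrm{Regret}=J^*-\mathbb E\sum_{i=1}^N R_i .$$

Call a policy **optimal** if, at every input, its request $u$ maximizes $Q_t(x,\cdot)$ over $[0,U_t(x)]$. By concavity, $Q_t(x,\cdot)$ is then nondecreasing on $[0,u]$. Hence $Q_t(x,u\wedge\xi)=W_t(x,\xi)$ for all $\xi$, and the policy earns $J^*$.

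For any policy $\theta$ with requests $u_t^\theta$, define the approximation error

$$\varepsilon(\theta)=\sum_t\ \sup\big[W_t(x,\xi)-Q_t(x,u^\theta_t\wedge\xi)\big],$$

where the supremum is over the policy's inputs and $\xi\in[0,M]$. Optimal policies have $\varepsilon(\theta)=0$. If $Q_t(x,\cdot)$ is $K$-Lipschitz and $\theta$ always requests within $\delta$ of a maximizer, step $t$ contributes at most $K\delta$.

Finally, let $\Lambda\ge0$ bound the value of stock carried between rounds. That is, $V_t(x)-V_t(0)\le\Lambda$ for all $x\in\mathcal X_t$ whenever $t$ begins a round other than the first. Product rounds have $\Lambda=0$. Weekly rounds have $\Lambda=|\mathcal A|(L+1)M$, by Proposition 2 in the appendix.

## 4 Re-using Censored Data

### 4.1 Pooling Corrected Demand

Let $w$ be a probability measure on $\Theta$, and suppose policy $\theta$ requests $u^\theta\in[0,M]$. The retailer requests $u=\int u^\theta\,dw$ and observes $y=u\wedge\xi$. Define the **corrected cap**

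$$\bar\xi=\max\Big\{b\in[0,M]:\int(u^\theta\wedge b)\,dw\le y\Big\}. \tag{3}$$

It is computed from observed quantities alone.

**Lemma 1.** We have $\int(u^\theta\wedge\bar\xi)\,dw=y$ and $\bar\xi\ge\xi$.

**Proof:** The function $G(b)=\int(u^\theta\wedge b)\,dw$ is continuous and nondecreasing, with $G(0)=0\le y\le u=G(M)$. So the maximum exists and $G(\bar\xi)=y$. Also $G(\xi)\le u\wedge\xi=y$, so $\bar\xi\ge\xi$. ∎

**Illustrative Example: Two Policies.** Two equally weighted policies offer 2 and 10 units, so the retailer offers 6. If demand is 4, the corrected demand is 6, and the policies are credited with sales of 2 and 6. If the retailer sells out, the corrected demand is $M$, and they are credited with 2 and 10. In both cases the credits average to the real sales.

### 4.2 Backtests on Corrected Data

To backtest $\theta$, start it at $x_1$ and run it with the real signals and with caps $\bar\xi_t$ in place of $\xi_t$. The replacement applies both to its grants and to its inputs. Between rounds, multiply its state by a factor $\beta\in[0,1]$. This small write-off leaves room to change the weights, and it has no effect in product rounds. Let $\bar R_i(\theta)$ be the backtested reward in round $i$.

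**Lemma 2.** Suppose Assumptions 1 and 2 hold. Let $\bar\xi_t\in[\xi_t,M]$ be any function of $H_t$, of $\xi_1,\dots,\xi_t$, and of randomness independent of the external processes. Then for every policy $\theta$,

$$\mathbb E\sum_{i=1}^N\bar R_i(\theta)\ \ge\ J^*-\varepsilon(\theta)-(1-\beta)\Lambda N .$$

**Proof:** Let $\mathcal F_t$ be generated by $H_t$, $\xi_1,\dots,\xi_{t-1}$ and the independent randomness. The backtest's state $x$ and request $u$ at step $t$ are $\mathcal F_t$-measurable. Its grant $y=u\wedge\bar\xi_t$ is determined by $\mathcal F_t$ and $\xi_t$. Let $\varepsilon_t$ be the $t$-th term of $\varepsilon(\theta)$. By Assumption 2,

$$\mathbb E\big[r_t(x,y)+V_{t+1}(F_t(x,y))\mid\mathcal F_t,\xi_t\big]=Q_t(x,u\wedge\bar\xi_t)\ge W_t(x,\bar\xi_t)-\varepsilon_t\ge W_t(x,\xi_t)-\varepsilon_t .$$

The last inequality holds because raising the cap enlarges the set over which $W_t$ maximizes. By Assumption 2 again, $\mathbb E[W_t(x,\xi_t)\mid\mathcal F_t]=V_t(x)$.

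If step $t$ ends a round in state $x'$, concavity gives

$$V_{t+1}(\beta x')\ge\beta V_{t+1}(x')+(1-\beta)V_{t+1}(0)\ge V_{t+1}(x')-(1-\beta)\Lambda .$$

Take expectations and sum over $t$. The value terms telescope to give the claim. ∎

Note that the lemma places no accuracy requirement on the corrected caps.

## 5 Policy Optimization

**Algorithm 1 (Pooled Backtesting).** The inputs are a prior $w_1$ on $\Theta$ and a step size $\eta>0$. Set $\beta=e^{-\eta\rho}$, and give every policy the state $x^\theta=x_1$.

At each step $t$ of round $i$:

1. Observe $z_t$ and obtain each policy's request $u^\theta$ from its backtest.
2. Request $\int u^\theta\,dw_i$ and observe the grant.
3. Compute $\bar\xi_t$ from (3) with $w=w_i$, and advance every backtest with this cap.

At the end of round $i$:

4. Set $dw_{i+1}\propto e^{\eta\bar R_i(\theta)}\,dw_i$.
5. Replace each $x^\theta$ by $\beta x^\theta$. Then write the real state down to $\int x^\theta\,dw_{i+1}$.

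**Theorem 1.** Under Assumption 1, Algorithm 1 is feasible. For every sequence of signals and caps and every probability measure $\mu$ on $\Theta$,

$$\sum_{i=1}^N R_i\ \ge\ \int\sum_{i=1}^N\bar R_i(\theta)\,d\mu-\frac{\mathrm{KL}(\mu\|w_1)}{\eta}-\frac{\eta\rho^2N}{8}.$$

**Proof:** We show by induction that throughout round $i$ the real state is $x=\int x^\theta\,dw_i$. This holds initially.

Suppose it holds before step $t$. The real request is feasible, because

$$\int u^\theta\,dw_i\le\int U_t(x^\theta)\,dw_i\le U_t(x).$$

By Lemma 1, the real grant $y$ is the $w_i$-average of the backtested grants $y^\theta$. Since $F_t$ is affine, the identity for the states persists. Since $r_t$ is concave, $r_t(x,y)\ge\int r_t(x^\theta,y^\theta)\,dw_i$. Summing over the round gives

$$R_i\ \ge\ \int\bar R_i(\theta)\,dw_i. \tag{4}$$

At the end of the round, $dw_{i+1}/dw_i\le e^{\eta\rho}=1/\beta$. States are nonnegative, so

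$$\int\beta x^\theta\,dw_{i+1}\le\int x^\theta\,dw_i$$

coordinatewise. The left side lies in the state space, which is convex and contains $0$. Line 5 is therefore a permitted write-off, and it restores the identity for the next round.

By line 4 and Hoeffding's lemma,

$$\log\int e^{\eta\sum_i\bar R_i}\,dw_1=\sum_i\log\int e^{\eta\bar R_i}\,dw_i\le\eta\sum_i\int\bar R_i\,dw_i+\frac{\eta^2\rho^2N}{8}.$$

By Jensen's inequality, the left side is at least $\eta\int\sum_i\bar R_i\,d\mu-\mathrm{KL}(\mu\|w_1)$. Combining this with (4) proves the theorem. ∎

A policy may look good in the backtest only because the correction favors it. Theorem 1 shows that this is harmless, since the pool then earns that inflated profit in reality, up to the regret term.

## 6 Learnability from Censored Data

### 6.1 Conditionally Independent Case

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 satisfies, for every probability measure $\mu$ on $\Theta$,

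$$\mathrm{Regret}\le\int\varepsilon(\theta)\,d\mu+\frac{\mathrm{KL}(\mu\|w_1)}{\eta}+\eta N\rho\Big(\frac\rho8+\Lambda\Big). \tag{5}$$

In particular, let $\Theta$ be finite and contain an optimal policy. Take $w_1$ uniform and $\eta^2=\log|\Theta|/\big(N\rho(\rho/8+\Lambda)\big)$. Then:

(a) With product rounds,

$$\frac{\mathrm{Regret}}{N}\le T(R^{\max}-R^{\min})\sqrt{\frac{\log|\Theta|}{2N}} .$$

(b) With weekly rounds, every capital, unit and volume budget is respected in every week, and

$$\mathrm{Regret}\le5\,|\mathcal A|\,M\sqrt{(L+1)\,N\log|\Theta|}.$$

**Proof:** By Lemma 1, the caps produced by the algorithm satisfy the hypothesis of Lemma 2. Take expectations in Theorem 1, apply Lemma 2 to each $\theta$, and use $1-\beta\le\eta\rho$. This gives (5).

Now let $\mu$ be the point mass at an optimal policy. For the stated $\eta$, the right side of (5) equals

$$\sqrt{N\rho(\rho/2+4\Lambda)\log|\Theta|}.$$

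Part (a) is the case $\Lambda=0$. In part (b), $\rho(\rho/2+4\Lambda)=|\mathcal A|^2M^2(12L+16.5)\le25|\mathcal A|^2M^2(L+1)$. ∎

Part (a) is the expression (1), with no term $\epsilon_{sup}$. It does not depend on the lead time, the dimension of the state, or the complexity of the demand law. The products may also be dependent through their signals. Part (b) uses one history of the whole business, with no resets, stationarity or mixing.

### 6.2 Dependent Case

Demand may also depend on something hidden, such as a conversion rate or a sequence of market regimes. The cost of this dependence is controlled by its entropy.

**Corollary 1.** Suppose Assumption 1 holds, and Assumption 2 holds conditionally on a discrete hidden variable $Z$ with known law and entropy $0<\mathrm{Ent}(Z)<\infty$. For each value $z$, let $\theta_z$ be optimal and let $\Lambda$ be valid given $Z=z$. Then Algorithm 1, suitably tuned, has regret at most

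$$\sqrt{N\rho(\rho/2+4\Lambda)\,\mathrm{Ent}(Z)}$$

against an optimal retailer who is told $Z$.

**Proof:** Index $\Theta$ by $z$ and put $w_1(\theta_z)=\mathbb P(Z=z)$. Given $Z=z$, apply (5) with the point mass at $\theta_z$. The relative entropy term averages to $\mathrm{Ent}(Z)/\eta$. Now optimize $\eta$. ∎

In the partially observed case of [1], policies compute their orders from the observed log. Against such policies we need neither Assumption 2 nor an optimal member of $\Theta$.

We first record two facts about the basic system when everything is offered and kept. For orders $a$, let $A_k(a)$ be the initial stock plus deliveries through week $k\ge1$, and put $A_0=0$. Cumulative sales obey $S_s=(S_{s-1}+D_s)\wedge A_s$ with $S_0=0$. Hence

$$S_s(a;D)=\min_{0\le k\le s}\{A_k(a)+D_{k+1}+\dots+D_s\}. \tag{6}$$

Revenue equals $\sum_{s=1}^T(P_s-P_{s+1})S_s$. If each $\Delta_s\ge0$ is bounded and determined by the end of week $s$, then (2) gives

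$$\mathbb E\sum_{s=1}^T(P_s-P_{s+1})\Delta_s\ge0. \tag{7}$$

**Theorem 3.** Consider the basic system with any joint law of signals and demands satisfying (2). Let $\Theta$ be a finite class of policies that offer and keep everything, and that compute their orders from the retailer's past signals and real sales. Let $J(\theta)$ be the expected profit per product that the orders of $\theta$ would earn against the true demand. Tuned as in Theorem 2(a), Algorithm 1 satisfies

$$\frac1N\,\mathbb E\sum_iR_i\ \ge\ \max_{\theta\in\Theta}J(\theta)-T(R^{\max}-R^{\min})\sqrt{\frac{\log|\Theta|}{2N}} .$$

**Proof:** The proof of Theorem 1 does not use how policies compute their requests, so it applies here. Let $a$ be the orders of $\theta$ and $\bar D\ge D$ the corrected demand. By (6), $\Delta_s=S_s(a;\bar D)-S_s(a;D)\ge0$. Purchase costs are the same under both demand paths. So (7) gives $\mathbb E\sum_i\bar R_i(\theta)\ge NJ(\theta)$, and Theorem 1 completes the proof. ∎

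Here the pool also offers and keeps everything. The benchmark reads the pool's log, whereas Theorem 2 competes with a policy running its own business.

### 6.3 Lower Bounds

The first result shows that the dependence of Theorem 2(b) on $L$, $N$ and $|\Theta|$ cannot be improved, even without censoring.

**Theorem 4.** Let $L,k\ge1$ and $N\ge2kL$. There are a one-product inventory system with weekly rounds, $M=1$ and lead time $L$, and a class with $|\Theta|=2^k$, with the following property. For every learner, even one that sees demand, there is a law for which Assumption 2 holds, $\Theta$ contains an optimal policy, and $\mathrm{Regret}\ge\sqrt{LNk}/46$.

**Proof:** Let the price be $1$, the cost $1/2$ and the volume budget zero, with all orders filled. Put

$$m=\Big\lfloor\frac{N-L}{kL}\Big\rfloor\ge\frac{N}{4kL},\qquad\delta=(32m)^{-1/2}.$$

After the first $L$ weeks, lay out $k$ segments, each consisting of $m$ blocks of $L$ weeks. Fix $\sigma\in\{\pm1\}^k$. Each block of segment $j$ has an independent Bernoulli$(1/2+\sigma_j\delta)$ bit. It is announced in the block's first week and equals the demand in each week of the block. All other demand is zero. Demand is a function of the signals, so Assumption 2 holds.

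An order $a$ that arrives in a block of segment $j$ was placed before the block's bit was announced. Its expected profit is at most $\sigma_j\delta a$, with equality if it is offered in full. An optimal policy $\theta_\sigma$ therefore offers everything, orders $1$ for weeks in segments with $\sigma_j=1$, and otherwise orders $0$. Let $\Theta=\{\theta_\sigma\}$.

Flipping $\sigma_j$ changes the law of all the bits by relative entropy

$$2m\delta\log\frac{1+2\delta}{1-2\delta}\le16m\delta^2=\frac12 .$$

By Pinsker's inequality, the total variation distance is at most $1/2$. Hence $\mathbb E_{\sigma_j=1}[1-a]+\mathbb E_{\sigma_j=-1}[a]\ge1/2$ for each order arriving in segment $j$. Averaged over $\sigma$, each of these $kmL$ orders contributes regret at least $\delta/4$, and the other orders earn no profit. The total is at least $kL\sqrt m/(4\sqrt{32})\ge\sqrt{LNk}/46$. ∎

The second result shows that both conditions of Theorem 2 are needed to avoid exponential sample complexity.

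**Theorem 5.** For each $k\ge3$ there are an inventory system with product rounds, $T=4k+1$ and $\rho=1$, and a class with $|\Theta|\le2^{4k}$, with the following property. Every policy in $\Theta$ can be run from its own sales. For every learner and every $N\le2^{k-3}$, the learner's expected profit trails that of some policy in $\Theta$ by at least $N/8$, on an instance of each of these two kinds:

(a) Products are i.i.d. and some policy in $\Theta$ earns the clairvoyant profit, but Assumption 2 fails.

(b) Demands are deterministic, so Assumption 2 holds, but $\Theta$ need not contain a policy that is optimal at every input.

**Proof:** Let $M=2k$, with zero lead time and no holding cost. Each product starts with $2k$ units. In weeks $s\le4k$, the unit budget and the price are zero, and demand is $1+b_s$ for independent fair bits $b_s$. The volume budget at the end of week $4k$ is zero. In the last week the retailer may buy up to one unit at cost $1/2$. The price is then $1$ and demand is a bit $e$.

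For $S\subset\{1,\dots,4k\}$ with $|S|=k$, let $\mathbb P_S$ make $e$ the parity of $(b_s)_{s\in S}$. Let $\mathbb P_0$ make $e$ an independent fair bit. Products are i.i.d. under each law.

Policy $\theta_S$ offers two units in each week of $S$ and none in the other early weeks, keeping stock while it can. It then buys and offers the parity of the bits it saw. Under $\mathbb P_S$ it earns $1/4$ per product in expectation, which is the clairvoyant profit. Let $\Theta=\{\theta_S\}$.

Call an early week *probed* if the learner offers more than one unit. An unprobed week reveals nothing about its bit. A probed week uses up at least one unit, so at most $2k$ weeks are probed per product. We may also reveal $e$ to the learner at the end of each product.

Let $E_S$ be the event that all of $S$ is probed for some product. Under both $\mathbb P_S$ and $\mathbb P_0$, the bit $e$ together with any set of early bits that omits an element of $S$ is uniformly distributed. So, given the learner's internal randomness, every transcript outside $E_S$ has the same probability under both laws. The two laws of the transcript are therefore within total variation $\mathbb P_0(E_S)$. The average of $\mathbb P_0(E_S)$ over $S$ is at most

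$$N\binom{2k}{k}\Big/\binom{4k}{k}\le N2^{-k}\le\frac18 .$$

Fix $S$ with $\mathbb P_0(E_S)\le1/8$. The learner's total profit lies in $[-N/2,N/2]$ and has mean at most $0$ under $\mathbb P_0$. Its mean under $\mathbb P_S$ is thus at most $N/8$, while $\theta_S$ earns $N/4$. This proves (a).

The shortfall is at least $N/8$ on average over demand sequences, so it is at least $N/8$ for some fixed sequence. This proves (b). ∎

## 7 Implementation Details

### 7.1 Small Ensembles

Algorithm 1 backtests all of $\Theta$. With product rounds, it is enough to sample from $w_i$, which is the Gibbs distribution of the usual backtest objective.

**Proposition 1.** Consider product rounds with $n$ steps each. Suppose each $\bar R_i(\theta)$ is $K$-Lipschitz in that round's caps in the supremum norm. In round $i$, draw $m$ independent policies from $w_i$ and pool them with equal weights. Update $w_i$ using the resulting corrected caps. Under Assumptions 1 and 2, bound (5) then holds with the additional term

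$$N\rho\left(\sqrt{\frac{n\log(1+KMm/\rho)}{2m}}+\frac2m\right).$$

**Proof:** Lemmas 1 and 2 still apply, and (4) holds with the sample average in place of the $w_i$-average. It remains to bound the difference between these averages, uniformly over cap paths.

Condition on the earlier rounds and on this round's signals. Cover $[0,M]^n$ to accuracy $\rho/(Km)$ by at most $(1+KMm/\rho)^n$ points. At each point, the difference is centered and sub-Gaussian with variance proxy $\rho^2/(4m)$. Its expected maximum over the cover is therefore at most $\rho\sqrt{n\log(1+KMm/\rho)/(2m)}$. Passing from the cover to all paths adds at most $2\rho/m$. ∎

### 7.2 Direct Backpropagation on Censored Logs

For policies that are linear in fixed features, such as the last layer of a network, one policy and one gradient step per product suffice.

Consider the basic system, offering and keeping everything. Record $\bar D_s=D_s$ if stock remains after week $s$, and $\bar D_s=M$ if the week is sold out. Let $\phi_s$, with $\|\phi_s\|\le1$, be a feature vector of the signals and corrected demands available when order $s$ is placed. For product $i$, compute $f_s=\langle\omega_i,\phi_s\rangle$ and order its projection $a_s$ onto $[0,\bar a]$.

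Let $\tau_s$ be the first sold-out week at or after week $s+v_s$, or $T+1$ if there is none. Recall that lead times are signals in our model, even in weeks with no order. Backpropagation assigns order $s$ the derivative

$$g_s=P_{\tau_s}-C_s .$$

Set $\tilde g_s=0$ if $f_s>\bar a$ and $g_s>0$, or if $f_s<0$ and $g_s<0$. Otherwise set $\tilde g_s=g_s$. Starting from $\omega_1=0$, update

$$\omega_{i+1}=\omega_i+\alpha G_i,\qquad G_i=\sum_{s=1}^T\tilde g_s\phi_s .$$

**Theorem 6.** In the basic system, suppose Assumption 2 and (2) hold. Let $\theta^*$ be an optimal policy that offers and keeps everything, which exists by Proposition 2. Let $a_s^*$ be its order when backtested on a given history. Suppose some $\omega^*$ with $\|\omega^*\|\le B$ satisfies $|\langle\omega^*,\phi_s\rangle-a^*_s|\le\delta$ on every history with demands in $[0,M]$. Then, with $\alpha=B/(T\sqrt N)$,

$$\frac{\mathrm{Regret}}{N}\le T\Big(\frac{B}{\sqrt N}+\delta\Big).$$

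**Proof:** Fix product $i$. The real profit equals the profit of the orders $a$ on $\bar D$. For these orders, the minimum in (6) is attained at the last sold-out week up to $s$, or at $k=0$ if there is none. Using the same index for $a^*$ gives

$$S_s(a^*;\bar D)-S_s(a;\bar D)\le\sum_{j:\,\tau_j\le s}(a_j^*-a_j).$$

The slack in this inequality is determined by the end of week $s$. Apply (7) to it, use $\sum_{s=\tau_j}^T(P_s-P_{s+1})=P_{\tau_j}$, and subtract purchase costs. This yields

$$\mathbb E\big[\bar R_i(\theta^*)-R_i\big]\le\mathbb E\sum_sg_s(a^*_s-a_s).$$

We claim that $g_s(a^*_s-a_s)\le\tilde g_s(a^*_s-f_s)$. In the two cases where $\tilde g_s$ was set to zero, the left side is nonpositive because $a_s^*\in[0,\bar a]$. In all other cases $g_s(a_s-f_s)\ge0$, which gives the claim. Since $|\tilde g_s|\le1$,

$$\sum_sg_s(a_s^*-a_s)\le\langle G_i,\omega^*-\omega_i\rangle+T\delta .$$

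Expanding $\|\omega_{i+1}-\omega^*\|^2$, summing over $i$ and using $\|G_i\|\le T$ gives

$$\sum_i\langle G_i,\omega^*-\omega_i\rangle\le\frac{B^2}{2\alpha}+\frac{\alpha NT^2}{2}=BT\sqrt N .$$

Finally, $\bar D\ge D$, so Lemma 2 gives $\mathbb E\sum_i\bar R_i(\theta^*)\ge J^*$. ∎

Note that the features depend on stockouts that the policy itself causes. The real profit need not be concave in $\omega$, yet the guarantee is against the global optimum.

## 8 Conclusion

In convex inventory systems with conditionally independent caps, a class containing an optimal policy can be learned from sales at the rate known for fully observed demand. A rule for dividing sales among policies takes the place of the forecast of lost demand.

Three limits remain. Averaging requires divisible goods and excludes fixed ordering costs. The bounds count sequential rounds, so they show no gain from running more products side by side. For a general neural class, we have not shown that the sampling in Proposition 1 can be done efficiently.

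## Appendix A: Proofs

**Proposition 2.** Consider the inventory system under Assumption 2.

(a) If $x'\le x$ differ only in on-hand and in-flight stock, then $0\le V_t(x)-V_t(x')\le\|x-x'\|_1$. In particular, $\Lambda=|\mathcal A|(L+1)M$ is valid for weekly rounds.

(b) In the basic system under (2), some optimal policy offers and keeps everything.

**Proof:** (a) From $x$, one can copy any policy started at $x'$ by never offering or keeping the extra units. This gives the lower bound.

For the upper bound, let a leader follow an optimal policy from $x$, and let a follower who sees past caps start from $x'$. The follower copies the leader's orders. At offer and keep steps, it requests the smaller of the leader's request and its own on-hand stock.

At an offer step, the follower either matches the leader's sale or sells out. Its stock therefore never exceeds the leader's, so its requests are feasible and its holding cost is no larger. Consider the total gap between the two stocks, on hand and in flight. The gap is unchanged by orders and deliveries and does not grow at keep steps. At an offer step, it falls by exactly the sales that the follower misses. Missed sales thus total at most $\|x-x'\|_1$. Prices are at most $1$, which gives the upper bound.

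At the end of a week, each product has at most $M$ units on hand and $LM$ in flight, and unused budgets have no value. This gives the stated $\Lambda$.

(b) At a keep step, $Q_t(x,\cdot)$ is nondecreasing by (a), since keeping is free.

At the offer step of week $s$, selling $\delta$ more units earns $P_s\delta$ and leaves $\delta$ fewer on hand. Apply the coupling from (a) to the two resulting states. Let $\ell_j$ be the follower's missed sales in week $j>s$, so that $\sum_j\ell_j\le\delta$. For $s\le k\le T$, define

$$Y_k=\sum_{s<j\le k}P_j\ell_j+P_k\Big(\delta-\sum_{s<j\le k}\ell_j\Big).$$

Then $Y_{k+1}-Y_k=(P_{k+1}-P_k)\big(\delta-\sum_{s<j\le k}\ell_j\big)$, so $Y$ is a supermartingale by (2). Given $H_t$, the expected revenue lost later is at most $\mathbb E[Y_T\mid H_t]\le P_s\delta$. So $Q_t(x,\cdot)$ is nondecreasing at offer steps too. The largest feasible request is therefore a maximizer at both kinds of step. ∎
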